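# REVISITING SCALE LIMITS OF REGRESSION ALGORITHMS FOR IN-CONTEXT LEARNING: A SHORT PROOF OF THE POLYNOMIAL DICHOTOMY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Algorithms proposed to explain in-context learning (ICL) of linear regression can be distinguished by how they respond to a rescaling of the context. Anonymous (2026) proved a dichotomy for every algorithm built from finitely many additions and multiplications: its risk relative to ridge either grows as an integer power of the scale, or never improves on the zero predictor. We give a shorter proof of the full statement. The mean squared error about the true coefficient is a nonnegative polynomial in one real variable, and the two alternatives correspond to this polynomial being nonconstant or constant. The argument also applies beyond Gaussian priors and noise. We additionally shorten the proof of the companion bound for inverse iteration, keeping the same constants.

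## 1 INTRODUCTION

Linear regression is a standard setting in which to ask what procedure a Transformer applies to the examples in its context (Garg et al., 2022). In the noisy version, a coefficient $\beta\sim\mathcal N(0,I_d)$ and a design $X\in\mathbb R^{n\times d}$ generate responses $y=X\beta+\varepsilon$, with $\varepsilon\sim\mathcal N(0,I_n)$ independent of $\beta$. Under squared loss, the best prediction at a query $x_\star$ is $x_\star^\top w_R$, where

$$w_R=(I_d+X^\top X)^{-1}X^\top y \tag{1}$$

is the ridge coefficient.

Anonymous (2026) compares candidate algorithms with ridge as $X$ is dilated, and proves two theorems. Theorem 1 of that paper bounds the relative risk of one algorithm, inverse iteration, uniformly in scale. Theorem 2 is a dichotomy for all polynomial algorithms. We take the dichotomy as the main result, since it has the wider scope, but prove both theorems in full and retain their numbering.

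The original proof of the dichotomy studies the algorithm's output as a random vector. When that vector does not grow with scale, the proof derives a functional equation for it and shows that it depends only on the noise orthogonal to the design. This structural analysis turns out to be unnecessary. Our contributions are as follows.

- **One scalar polynomial decides the dichotomy.** Measuring error about $\beta$ instead of $w_R$ removes the matrix inverse and leaves a nonnegative polynomial in the dilation factor. If it is nonconstant, its leading term gives the divergence. If it is constant, we evaluate it at scale zero, where the context carries no information about $\beta$.
- **Gaussianity is not responsible for the dichotomy.** The same proof works for independent coefficients and noise with finite moments, provided the prior is centred and nontrivial.
- **A trace estimate suffices for inverse iteration.** The bound $1-1/d$ follows from the scalar inequality $a^2/b\ge 2a-b$, with no ordering of eigenvalues.

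### 1.1 Related Work

Both theorem statements are due to Anonymous (2026), whose Appendices F.2 and F.3 contain the only earlier proofs known to us. The polynomial class covers the gradient updates of Akyürek et al. (2023) and von Oswald et al. (2023), while inverse iteration was proposed as an account of ICL by Fu et al. (2024). Related limitations have been established for single-layer linear attention under covariate shift (Zhang et al., 2024) and for attention-based forecasting of processes with a random scale (Zhou et al., 2025).

Our tools are classical. The Gaussian posterior (Lindley & Smith, 1972) and the orthogonality of conditional expectation are standard. Measuring a polynomial estimator against the signal, with the prior mean as benchmark, is also the convention in low-degree estimation (Schramm & Wein, 2022). The squaring of the residual in inverse iteration is due to Schulz (1933), and its convergence is studied by Ben-Israel & Cohen (1966) and Pan & Schreiber (1991). From Anonymous (2026) we keep the reduction from predictions to coefficients, the substitution $\tau=\sqrt t$, and the argument for the exponential bound in Theorem 1. All of these steps are included below, and no result of that paper is assumed.

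## 2 SET-UP

### 2.1 Parametrising the scale

Let $X_0\in\mathbb R^{n\times d}$ have full column rank, and let $\kappa_0$ be the ratio of the largest to the smallest eigenvalue of $X_0^\top X_0$. For $t\ge1$, the environment $e_t$ has context

$$X_t=\sqrt t\,X_0,\qquad y_t=X_t\beta+\varepsilon,$$

with $\beta,\varepsilon$ as in Section 1. Write

$$A_t=I_d+tX_0^\top X_0,\qquad w_R=A_t^{-1}X_t^\top y_t,\qquad m_t=\operatorname{tr}A_t^{-1}.$$

Since $X_0^\top X_0$ is positive definite,

$$m_t<d,\qquad m_t\to0\quad\text{as }t\to\infty. \tag{2}$$

### 2.2 Evaluation

The query is independent of $(\beta,\varepsilon)$, and $\mathbb E[x_\star x_\star^\top]$ is a positive multiple of $I_d$. This includes the query law of Anonymous (2026). An algorithm $\mathcal A$ that computes $w=w(X_t,y_t)$ and predicts $x_\star^\top w$ has relative risk

$$R_{\mathcal A}(e_t)=\frac{\mathbb E[(x_\star^\top w-x_\star^\top w_R)^2]}{\mathbb E[(x_\star^\top w_R)^2]}=\frac{\mathbb E\|w-w_R\|_2^2}{\mathbb E\|w_R\|_2^2}. \tag{3}$$

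The second equality follows by averaging over the query. In particular, the zero predictor has relative risk one.

## 3 SCALE DEPENDENCE OF FINITE COMPUTATIONS

### 3.1 Inverse iteration

Let $\mathcal A_K$ be the algorithm whose coefficient $\widehat w_K$ is given by

$$B_0=\frac{A_t}{\|A_t^2\|_F},\qquad B_{k+1}=2B_k-B_kA_tB_k,\qquad \widehat w_K=B_KX_t^\top y_t.$$

**Theorem 1** (Anonymous, 2026). *For all $d\ge2$, all full-column-rank $X_0$ and all integers $K\ge0$,*

$$\sup_{t\ge1}R_{\mathcal A_K}(e_t)\le\min\left\{1-\frac1d,\ \exp\left[-\frac{2^{K+1}}{\sqrt d\,\kappa_0^2}\right]\right\}.$$

Appendix A.2 contains the proof. The division by $\|A_t^2\|_F$ places this algorithm outside the class considered next.

### 3.2 Polynomial computations

A *finite polynomial context computation* obtains its coefficient from constants and the entries of $(X,y)$ by a fixed, finite sequence of additions and multiplications. Neither the constants nor the sequence may depend on $t$. The coefficient is therefore $P(X,y)$ for a single polynomial map $P:\mathbb R^{n\times d}\times\mathbb R^n\to\mathbb R^d$.

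**Theorem 2** (Anonymous, 2026). *For every finite polynomial context computation $\mathcal A$ and every full-column-rank $X_0$, one of the following holds:*

1. *There are $c>0$ and an integer $D\ge1$ such that $R_{\mathcal A}(e_t)\sim c\,t^D$ as $t\to\infty$.*
2. *$R_{\mathcal A}(e_t)\ge1$ for all $t\ge1$.*

Appendix A.3 contains the proof, which reads both alternatives from the formula

$$R_{\mathcal A}(e_t)=\frac{q(\sqrt t)-m_t}{d-m_t},\qquad q(\tau)=\mathbb E\big\|P(\tau X_0,\ \tau X_0\beta+\varepsilon)-\beta\big\|_2^2. \tag{4}$$

For example, one gradient step from zero has $P(X,y)=\eta X^\top y$. With $G=X_0^\top X_0$, this gives

$$q(\tau)=\eta^2\operatorname{tr}(G^2)\,\tau^4+(\eta^2-2\eta)\operatorname{tr}(G)\,\tau^2+d,$$

so $D=2$ and $c=\eta^2\operatorname{tr}(G^2)/d$ whenever $\eta\ne0$.

Because the proof uses little about the laws of $\beta$ and $\varepsilon$, it also gives the following extension (Appendix A.4).

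**Proposition 1.** *Let $\beta$ and $\varepsilon$ be independent random vectors with finite moments of all orders, with $\mathbb E\beta=0$ and $\mathbb E\|\beta\|_2^2>0$. Then Theorem 2 holds with $w_R$ in Eq. (3) replaced by the posterior mean $\mathbb E[\beta\mid y_t]$.*

## 4 DISCUSSION

After reducing to coefficients, the original proof of Theorem 2 has five steps:

1. It expands the output into random vector coefficients and takes a rescaled mean-square limit.
2. In the non-divergent case, it uses full support to turn almost-sure vanishing into a polynomial identity.
3. It deduces that $P(0,\cdot)$ is invariant under translations along the column space of $X_0$.
4. It factors this map through the projection onto the orthogonal complement of that space.
5. It applies the independence of orthogonal components of Gaussian noise.

Once error is measured about $\beta$, which costs one application of Pythagoras' identity, the first step becomes reading the leading term of a real polynomial. The other four are replaced by the evaluation $q(0)\ge d$. Proposition 1 confirms that their distributional ingredients have been removed, since it covers discrete noise for which both full support and independence of orthogonal components fail.

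The saving for Theorem 1 is more modest. We retain the residual recursion and the exponential estimate. For the bound $1-1/d$, the original proof orders the eigenvalues, checks that two derived sequences are oppositely monotone, proves Chebyshev's sum inequality for them, and bounds the resulting average. We instead use the cancellation $(I_d-A_t^{-1})A_t^2=A_t^2-A_t$, which leaves an elementary inequality between three traces.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI language model. The proofs have not been formally verified.

## A PROOFS OF THE RESULTS

### A.1 The posterior decomposition

Fix $t\ge1$. The conditional density of $\beta$ given $y_t$ is proportional to

$$\exp\left[-\tfrac12\|\beta\|_2^2-\tfrac12\|y_t-X_t\beta\|_2^2\right]\ \propto\ \exp\left[-\tfrac12(\beta-w_R)^\top A_t(\beta-w_R)\right].$$

Thus $\beta-w_R$ has conditional mean zero and covariance $A_t^{-1}$. Substituting $\beta=w_R+(\beta-w_R)$, the cross terms vanish, and for every square-integrable function $w$ of $y_t$ we obtain

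$$\mathbb E\|w-\beta\|_2^2=\mathbb E\|w-w_R\|_2^2+m_t,\qquad I_d=\mathbb E[\beta\beta^\top]=\mathbb E[w_Rw_R^\top]+A_t^{-1}. \tag{5}$$

In particular, $\mathbb E\|w_R\|_2^2=d-m_t$.

### A.2 The uniform bound for inverse iteration

**Proof of Theorem 1.** Fix $t\ge1$, and write

$$A=A_t,\qquad H=I_d-A^{-1}\succ0,\qquad S=I_d-\frac{A^2}{\|A^2\|_F},\qquad N=2^{K+1}.$$

Then $0\preceq S\preceq I_d$. The update gives $I_d-B_{k+1}A=(I_d-B_kA)^2$, so $w_R-\widehat w_K=(I_d-B_KA)w_R=S^{2^K}w_R$. By Eqs. (3) and (5),

$$R_{\mathcal A_K}(e_t)=\operatorname{tr}(HS^N)/\operatorname{tr}H.$$

The condition number of $A$ is at most $\kappa_0$, so $\|A^2\|_F\le\sqrt d\,\kappa_0^2\,\lambda_{\min}(A)^2$. Hence $S\preceq\big(1-1/(\sqrt d\,\kappa_0^2)\big)I_d$, and $1-x\le e^{-x}$ gives the exponential bound.

For the other bound, the eigenvalues $a_i>0$ of $A$ satisfy

$$\operatorname{tr}(A^2)\operatorname{tr}(A^{-1})=\sum_{i,j}\frac{a_i^2}{a_j}\ge\sum_{i,j}(2a_i-a_j)=d\operatorname{tr}A.$$

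Since $\|A^2\|_F\le\operatorname{tr}(A^2)$, we have $S^N\preceq S\preceq I_d-A^2/\operatorname{tr}(A^2)$. Using $HA^2=A^2-A$,

$$\operatorname{tr}(HS^N)\le\operatorname{tr}H-1+\frac{\operatorname{tr}A}{\operatorname{tr}(A^2)}\le\operatorname{tr}H-1+\frac{\operatorname{tr}(A^{-1})}{d}=\Big(1-\frac1d\Big)\operatorname{tr}H.$$

Neither bound on the risk depends on $t$. ∎

### A.3 The polynomial dichotomy

**Proof of Theorem 2.** For every real $\tau$, including zero and negative values, set

$$q(\tau)=\mathbb E\big\|P(\tau X_0,\ \tau X_0\beta+\varepsilon)-\beta\big\|_2^2.$$

The integrand is a polynomial in $(\tau,\beta,\varepsilon)$, and $(\beta,\varepsilon)$ has finite moments of all orders, so $q$ is a polynomial in $\tau$. By Eqs. (3) and (5),

$$R_{\mathcal A}(e_t)=\frac{q(\sqrt t)-m_t}{d-m_t}\qquad(t\ge1).$$

If $q$ is nonconstant, then, being nonnegative on $\mathbb R$, it has leading term $\gamma\tau^{2D}$ with $\gamma>0$ and an integer $D\ge1$. Since $m_t\to0$, it follows that $R_{\mathcal A}(e_t)\sim(\gamma/d)\,t^D$.

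If $q$ is constant, then, because $\beta$ is centred and independent of $\varepsilon$,

$$q(\sqrt t)=q(0)=\mathbb E\|P(0,\varepsilon)-\beta\|_2^2=\mathbb E\|P(0,\varepsilon)\|_2^2+d\ge d.$$

Since $m_t<d$, it follows that $R_{\mathcal A}(e_t)\ge1$ for all $t\ge1$. ∎

### A.4 Other priors and noise laws

This subsection is not needed for Theorems 1 and 2.

**Proof of Proposition 1.** Put $w_B=\mathbb E[\beta\mid y_t]$ and $v=\mathbb E\|\beta\|_2^2$, and redefine $m_t=\mathbb E\|\beta-w_B\|_2^2$. Since $\beta-w_B$ has conditional mean zero, every square-integrable function $w$ of $y_t$ satisfies

$$\mathbb E\|w-\beta\|_2^2=\mathbb E\|w-w_B\|_2^2+m_t.$$

Taking $w=0$ gives $\mathbb E\|w_B\|_2^2=v-m_t$. This is positive, because

$$\mathbb E[y_tw_B^\top]=\mathbb E[y_t\beta^\top]=\sqrt t\,X_0\,\mathbb E[\beta\beta^\top]\ne0.$$

Next let $X_0^+=(X_0^\top X_0)^{-1}X_0^\top$ and take $w=t^{-1/2}X_0^+y_t=\beta+t^{-1/2}X_0^+\varepsilon$. This gives $m_t\le\mathbb E\|X_0^+\varepsilon\|_2^2/t\to0$.

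Thus Eqs. (2) and (4) hold with $v$ in place of $d$, and the proof in Appendix A.3 applies with the same replacement. ∎
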